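# Learnable Targets Are Compositional: The Minimax Staircase and a Universal Hierarchical Spectral Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The advantage of depth is usually established on targets that were built to be compositional. We prove a converse. Take any class of bounded targets on the sphere that is closed under restriction to subspaces. With $d^k\ll n\ll d^{k+1}$ noisy samples, its minimax risk converges to the error of approximating the class by functions of boundedly many polynomial features of degree $k$. Sample exponents are therefore integers, and three-layer compositional models attain every plateau of the learning curve. A finite-dimensional version bounds the number of features polynomially. We also give a hierarchical spectral algorithm that learns compositional polynomials of bounded norm, with arbitrary weights and width, from $O(d^k\log d)$ samples. As a consequence, it learns every restriction-closed class of bounded-degree polynomials in polynomial time, at the information-theoretically optimal sample exponent.

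## 1 Introduction

Kernel methods in high dimension obey a simple law. With between $d^k$ and $d^{k+1}$ samples, they learn the projection of the target onto polynomials of degree $k$ and nothing more (Ghorbani et al., 2021). This law covers every target.

Our knowledge of feature learning comes mostly from examples. One chooses a teacher with hidden structure and shows that a suitable student finds it. Tabanelli, Dandi, Pesce and Krzakala (2026) choose a teacher whose hidden variables are $d_1$ random Hermite features of degree $k$. They propose a layer-wise spectral student and predict that it needs about $d_1d^k$ samples. Their motivation is broader: they ask how large the advantage of depth is, and which targets display it. Examples cannot settle this, because they leave open whether some unrelated structure would help as much.

> ***Q1:** Kernels learn the degree-$k$ part of the target. What does the best possible learner obtain from the same number of samples?*

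We answer Q1 for all classes closed under restriction to subspaces. The optimal learner attains the approximation error of *functions of a few* degree-$k$ polynomials, and no learner does better. This is a statistical statement, so it raises a second question.

> ***Q2:** Can one efficient spectral method reach the optimal sample exponent, without a random or well-conditioned teacher?*

We show that it can for every such class of polynomials of bounded degree.

## 2 Settings, Main Results, and Related Work

**Motivation.** A network with a dense first layer has no preferred coordinates. Restricting its input to a subspace changes only the first weight matrix, and gives a network of the same kind. This closure property is our only structural assumption.

**Data and Target Functions.** We observe $n$ independent pairs
$$x_\mu\sim\mathcal N(0,I_d),\qquad y_\mu=f(x_\mu)+\sigma\xi_\mu,\qquad \xi_\mu\sim\mathcal N(0,1),$$
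with $\sigma>0$ fixed. A *target* is a function of the direction $x/|x|$, so the inputs may equally be taken uniform on the sphere. We write $f_j$ for its component in the spherical harmonics of degree $j$, and $f_{\le K}$, $f_{>K}$ for the corresponding sums. The symbol $\|\cdot\|$ denotes the Gaussian $L^2$ norm of a function or the Frobenius norm of a tensor. The $L^q$ norm is $\|\cdot\|_q$.

For a target $f$ on $\mathbb R^m$ and a linear isometry $Q:\mathbb R^d\to\mathbb R^m$, define the *restriction*
$$f_Q=\frac{f\circ Q}{\max(1,\|f\circ Q\|)}.$$

**Assumption 2.1 (Hereditary class).** For each $d\ge2$, $\mathcal F_d$ is a nonempty set of targets on $\mathbb R^d$ with $\|f\|\le1$ and $\|f\|_4\le M$. If $f\in\mathcal F_m$ and $d\le m$, then $f_Q\in\mathcal F_d$ for every isometry $Q:\mathbb R^d\to\mathbb R^m$.

Two large families satisfy the assumption.

- The functions $N(Wx/|x|)$, where $W$ is arbitrary and $N$ ranges over any family of $[-1,1]$-valued networks that does not depend on $d$. Depth, width and activations are unrestricted.
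- The $L^2$ unit ball, on the sphere, of any family of polynomials of degree at most $K$ that is closed under linear substitutions and scalar multiples.

The minimax risk, over all estimators, is
$$\mathcal R(n,d)=\inf_{\hat f}\sup_{f\in\mathcal F_d}\mathbb E\|\hat f-f\|^2 .$$
Let $\mathcal C_k(r)$ be the set of three-layer compositional functions
$$x\ \longrightarrow\ (h_1(x),\dots,h_r(x))\ \longrightarrow\ \Psi(h_1(x),\dots,h_r(x)).$$
Here the $h_i$ are polynomials of degree at most $k$ with $\|h_i\|\le1$. The link $\Psi$ is a polynomial whose degree and coefficients are at most $r$ in absolute value. The *compositional error* of the class is
$$R_k=\lim_{r\to\infty}\ \limsup_{d\to\infty}\ \sup_{f\in\mathcal F_d}\ \inf_{g\in\mathcal C_k(r)}\|f-g\|^2 .$$

**Expected performance: heuristic.** The class $\mathcal C_k(r)$ has $O(d^k)$ parameters, so the risk $R_k$ is attainable once $n\gg d^k$. Now consider a part of the target that cannot be built from features of degree $k$. It should involve a tensor of order at least $k+1$ with vanishing contractions. Restricted to a random $d$-dimensional subspace, such a tensor looks like the Gaussian teacher tensor of Tabanelli et al., with at least order $d^{k+1}$ independent entries. Fewer labels cannot describe it. The difficulty is to make this argument work for an arbitrary function, for which no hidden features are given.

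### Summary of Main Results

- **Exact learning curve.** For every hereditary class, $\mathcal R(n,d)\to R_k$ when $d^k\ll n\ll d^{k+1}$ (Theorem 3.1).
- **Learnability forces compositionality.** Suppose the $d$-dimensional restrictions of a single function are learnable from $n\ll d^{k+1}$ samples. Then its low-degree part is close to a polynomial in $d^{O(1)}$ features of degree $k$, whatever the ambient dimension (Theorem 3.2).
- **A universal spectral method.** One polynomial-time algorithm attains the optimal sample exponent on every hereditary class of bounded-degree polynomials (Theorem 4.1 and Corollary 4.2).

### 2.1 Further Related Work

**Hierarchical and compositional models.** Nichani, Damian and Lee (2023), Wang, Nichani and Lee (2023), and Fu et al. (2025) prove that three-layer networks learn functions of polynomial features. They assume structure in the features and non-degeneracy of the link. Tabanelli et al. (2026) and Wortsman-Zurich et al. (2026) study a growing number of random features. Dandi et al. (2026) propose low-degree compositionality as a general principle behind efficient deep learning. Poggio and Fraser (2024) derive a different notion, compositional sparsity, from efficient computability. We know of no earlier result that derives polynomial features from statistical learnability alone.

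**Multi-index and spectral methods.** We take the idea of running PCA on samples with large labels or residuals from Chen and Meka (2020) and Chen, Klivans and Meka (2020), who treat boundedly many linear features. Running PCA in Hermite feature space comes from Tabanelli et al. Diakonikolas et al. (2026) combine regularity and spectral methods to learn intersections of quadratic thresholds. Our algorithm has to cope with targets that have no exact representation by boundedly many features. For non-polynomial links, computational lower bounds already apply to a single linear feature (Damian et al., 2024).

**Regularity and hereditary properties.** Decompositions of Gaussian polynomials into nearly Gaussian pieces go back to Kane (2012) and De and Servedio (2014). Our converse has relatives in algebra and combinatorics. Proper Zariski-closed families of forms that are stable under linear substitution have bounded strength (Bik, Draisma and Eggermont, 2019). Hypergraphs of bounded higher-arity VC dimension are approximated by relations of lower arity (Chernikov and Towsner, 2020). Neither statement gives an $L^2$ learning curve on the sphere.

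## 3 The Minimax Staircase

**Theorem 3.1.** *Let $\mathcal F$ satisfy Assumption 2.1 and let $k\ge0$ be an integer. As $d\to\infty$:*

1. *if $n/d^k\to\infty$, then $\limsup\mathcal R(n,d)\le R_k$, and the bound is approached by estimators with values in $\mathcal C_k(r)$;*
2. *if $n/d^{k+1}\to0$, then $\liminf\mathcal R(n,d)\ge R_k$.*

The proof is in Appendix A.4. The theorem has three immediate consequences.

**Sample exponents are integers.** If $R_k<\epsilon<R_{k-1}$, the number of samples needed for risk $\epsilon$ is $\Theta(d^k)$. If $\epsilon<\inf_kR_k$, it is superpolynomial.

**The advantage over kernels has an exact value.** On the $k$-th plateau, the worst-case error of kernel regression is $\sup_f\|f_{>k}\|^2$, while the optimal error is $R_k$. The whole difference is obtained by applying one nonlinear map to a few degree-$k$ features. Further layers cannot lower the plateau.

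**Low capacity implies structure.** A hereditary Boolean class of VC dimension $o(d^{k+1})$ has vanishing risk at some $n=o(d^{k+1})$, by the usual covering bound. Hence $R_k=0$. Its members are uniformly close to functions of boundedly many degree-$k$ polynomials.

The lower bound rests on the following non-asymptotic statement about one function.

**Theorem 3.2.** *Fix $0\le k\le K$, $M$ and $\sigma$. There is a constant $C$ with the following property. Let $d\ge2$, $m\ge d^2$ and $d^k\le n\le d^{k+1}$. Let $f$ be a target on $\mathbb R^m$ with $\|f\|\le1$ and $\|f\|_4\le M$. Suppose that an estimator given $n$ samples of $f_Q$, with $Q$ Haar distributed, satisfies $\mathbb E\|\hat f-f_Q\|^2\le\epsilon$. Then there is $g\in\mathcal C_k(r)$, with $r\le d^C$ and a link of degree at most $K$, such that*
$$\|f_{\le K}-g\|^2\le\epsilon+C\sqrt{\frac n{d^{k+1}}}+\frac C{\sqrt n}.$$

This also applies to models whose size grows with the ambient dimension $m$. Suppose $k\ge1$ and the restrictions of $f$ are learnable from $s\,d^k$ samples in each dimension $d$. Choosing $d\approx s/\delta^2$ gives $\mathrm{poly}(s/\delta)$ features at additional error $C\delta$, provided $m\ge d^2$. This is a converse, up to a polynomial, to the parameter count $d_1d^k$.

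## 4 Hierarchical Spectral Methods

Let $H_s$ be the normalized Hermite tensor, and let $\mathcal H_s=\{\langle U,H_s\rangle\}$ be the $s$-th Wiener chaos. The *Wick product* $u\diamond v$ of $u\in\mathcal H_s$ and $v\in\mathcal H_t$ is the projection of $uv$ onto $\mathcal H_{s+t}$.

A *feature* is an element of some $\mathcal H_s$, $s\ge1$, with norm at most one. An *$\ell$-atom* is a Wick product of $\ell$ features with total degree at most $K$. The only $0$-atom is the constant $1$. Define the convex set
$$\mathcal B_K(B)=\Big\{\sum_ic_ia_i:\ \sum_i|c_i|\le B,\ \text{each $a_i$ an atom with all factors of degree}\le k\Big\}.$$
The number of terms is unrestricted.

**Algorithm 1: Filtered hierarchical spectral learning.** The scalar parameters are fixed in Appendix A.5. Start from $\hat f=0$ and repeat the following, with fresh samples, at most $C\gamma^{-2}$ times.

1. **Cleaning.** Without using data, move $\hat f$ until it lies within $3\delta_\ell$ of $\mathcal B_K(B(\delta_\ell))$ for every $\ell=1,\dots,K$.
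2. **Filtering.** For each $\ell=2,\dots,K$, keep the samples with $|y_\mu-\hat f(x_\mu)|\ge t_\ell$.
3. **First layer.** For each such $\ell$ and each $1\le s\le k$, form the matrix $\hat\Sigma_s$ on $\mathcal H_s$ such that $\langle u,\hat\Sigma_sv\rangle$ is the mean of $(u\diamond v)(x_\mu)$ over the kept samples. Collect its $\lceil p_\ell^{2k+1}\rceil$ eigenvectors of largest absolute eigenvalue. Also collect the normalized empirical degree-$s$ Hermite coefficient of the unfiltered residual.
4. **Second layer.** On a new batch, find the atom $a$ with collected factors that is most correlated with the residual. If the absolute correlation is below $3\gamma/4$, return $\hat f$. Otherwise add $\pm c\gamma a$ to $\hat f$, with the sign of the correlation.

**Theorem 4.1.** *Fix $1\le k\le K$, $\sigma$, $\epsilon\in(0,1/2)$ and a function $B:(0,1]\to[1,\infty)$. There is a constant $A$ such that the following holds for all $d\ge2$. Let $y=f(x)+e(x)+\sigma\xi$, where $f$ is a polynomial on $\mathbb R^d$ of degree at most $K$, $\|f\|\le2$, $\|e\|_4\le1/A$, and*
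$$\operatorname{dist}\big(f,\mathcal B_K(B(\delta))\big)\le\delta\qquad\text{for all }\delta\in(0,1].\tag{4.1}$$
*Algorithm 1 uses at most $A\,d^k\log d$ samples and $A\,d^{O(K)}$ operations. With probability at least $1-\epsilon$, it returns $\hat f$ with $\|\hat f-f\|\le\epsilon$. If $B$ is constant, one may take $A=\exp((B/\epsilon)^C)$ with $C=C(K,\sigma)$.*

By Lemma A.1, the case of constant $B$ includes all sums $\sum_ic_i\prod_jh_{ij}$ with $\sum_i|c_i|$ bounded. Here the $h_{ij}$ are arbitrary unit-norm polynomials of degree at most $k$, and each product has degree at most $K$. The features may be correlated, far from Gaussian, and as numerous as one likes. There is no condition on the low-order Hermite coefficients of the link.

**Corollary 4.2.** *Let $\mathcal F$ be a hereditary class of polynomials of degree at most $K$ in $x/|x|$, and let $1\le k\le K$. The following are equivalent.*

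1. *Some estimator, of unlimited running time, has vanishing worst-case risk for some $n=o(d^{k+1})$.*
2. *The class is compositional, meaning that $R_k=0$.*
3. *For every $\epsilon$ and all large $d$, Algorithm 1 learns every member to error $\epsilon$, with probability $1-\epsilon$, from $O(d^k\log d)$ samples in polynomial time.*

The algorithm depends on the class only through finitely many scalar parameters.

## 5 Discussion and Limitations

For hereditary classes, compositional structure accounts for the entire statistical advantage over kernels. For polynomial classes, a spectral method reaches vanishing error at the optimal exponent, so there is no statistical-computational gap in that exponent.

Heredity excludes structure tied to a fixed basis, such as sparsity or locality. The exponent $C$ in Theorem 3.2 grows quickly with $K$. The constant in Theorem 4.1 is exponential in a power of $B/\epsilon$, so the theorem does not give the rate $d^{k+\varepsilon}$ predicted for random teachers of width $d^\varepsilon$. We do not know whether plateaus with $R_k>0$ can always be reached efficiently for polynomial classes. We also do not analyze gradient descent.

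## Appendix A: Derivation of theoretical claims

Unless stated otherwise, the constants $C,c>0$ depend only on $k,K,M,\sigma$.

### A.1 Tensors with vanishing contractions

We call the index positions of a tensor its *legs*. For a partition $\pi$ of the legs, put
$$\|T\|_\pi=\sup\Big\{\Big\langle T,\bigotimes_{b\in\pi}U_b\Big\rangle:\ \|U_b\|\le1\Big\}.$$
Let $\|T\|_{\le k}$ be the maximum over partitions whose blocks all have size at most $k$. It equals $|T|$ for a scalar, and is zero if no such partition exists. For a set $b$ of legs, $\|T\|_b$ is the operator norm of the flattening with row legs $b$.

If $U$ has legs $b$ and $T'$ has the remaining legs, then for any set of legs $b'$,
$$\|U\otimes T'\|_{b'}=\|U\|_{b'\cap b}\,\|T'\|_{b'\setminus b},\qquad \|U\otimes T'\|_{\le k}\le\|U\|\,\|T'\|_{\le k}.\tag{A.1}$$
The first identity is the norm of a Kronecker product. For the second bound, fix the indices in $b$, bound the pairing of $T'$ with the resulting slices of the test tensors, and sum by Cauchy–Schwarz.

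For a polynomial $\rho$ of degree at most $K$, let $\|\rho\|_{(\ell)}$ be the supremum of $|\langle\rho,a\rangle|$ over all $\ell$-atoms, with factors of any degree. Merging two factors gives $\|\rho\|_{(\ell+1)}\le C\|\rho\|_{(\ell)}\le C\|\rho\|$ for $\ell\ge1$.

We use three published bounds, valid for $p\ge2$. The first is hypercontractivity: $\|\rho\|_p\le p^{K/2}\|\rho\|$. The second is due to Latała (2006). For independent standard Gaussian vectors $g_1,\dots,g_j$,
$$\|\langle T,g_1\otimes\dots\otimes g_j\rangle\|_p\le C_j\sum_\pi p^{|\pi|/2}\|T\|_\pi.\tag{A.2}$$
The third is its two-sided extension to polynomials (Adamczak and Wolff, 2015, Theorem 1.3), which in our notation reads
$$c\sum_{\ell=1}^Kp^{\ell/2}\|\rho\|_{(\ell)}\le\|\rho-\mathbb E\rho\|_p\le C\sum_{\ell=1}^Kp^{\ell/2}\|\rho\|_{(\ell)}.\tag{A.3}$$

**Lemma A.1.** *An ordinary product of unit-norm polynomials of degree at most $k$, with total degree at most $K$, lies in $\mathcal B_K(C)$. Conversely, for $B\ge1\ge\delta>0$, every element of $\mathcal B_K(B)$ is within $\delta$ of an element of $\mathcal C_k(\lceil CB^2/\delta^2\rceil)$ whose link has degree at most $K$.*

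**Proof.** Let $D=\sum_{a<b}\sum_i\partial_i^{(a)}\partial_i^{(b)}$ act on $u_1\otimes\dots\otimes u_\ell$. The product formula (Janson, 1997, Chapter 3) obtains the ordinary product by applying $e^D$ and then taking Wick products. Likewise, the Wick product is obtained by applying $e^{-D}$ and then taking ordinary products.

In each of the boundedly many derivative patterns, every summation index occurs in exactly two factors. Cauchy–Schwarz therefore gives
$$\sum_I\prod_a\|\partial_{I_a}u_a\|\le\prod_a\Big(\sum_{I_a}\|\partial_{I_a}u_a\|^2\Big)^{1/2}\le C .$$
So each kind of product is a combination of products of the other kind, with total weight at most $C$. This proves the first claim. For the second, sample $N$ ordinary products in proportion to their weights. The error is at most $CB/\sqrt N$ in root mean square. ∎

Call a feature $u$ *$\theta$-regular* if $\|u\|_{(2)}\le\theta$. Every nontrivial flattening of its tensor then has operator norm at most $C\theta$.

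**Lemma A.2.** *Let $u_1,\dots,u_\ell$ be $\theta$-regular and let $v_1,\dots,v_q$ be any features. Assume that each family has total degree at most $2K$.*

1. *If $q\ge\ell$, then $\langle u_1\diamond\dots\diamond u_\ell,\,v_1\diamond\dots\diamond v_q\rangle=\mathbf 1_{q=\ell}\operatorname{per}(\langle u_a,v_b\rangle)+O(\theta)$, where $\operatorname{per}$ is the permanent.*
2. *If $\deg u_1>\max_b\deg v_b$, the same inner product is $O(\theta)$. This needs only $u_1$ to be regular.*
3. *Up to a polynomial of degree at most $2K$ and norm $O(\theta)$, the difference $u_1\cdots u_\ell-u_1\diamond\dots\diamond u_\ell$ is a bounded combination of ordinary products of at most $\ell-2$ of the $u_a$. For $\ell=2$ that combination is $\langle u_1,u_2\rangle$.*

**Proof.** The inner product is a sum over matchings of the legs on the two sides. Suppose the legs of a regular tensor $U$ are divided between one factor $V$ on the right and the product $V'$ of the other factors on the right. Write $U'$ for the product of the other factors on the left. After flattening, the term is
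$$\langle V^\top UV',U'\rangle\le\|V\|\,\|U\|_{\rm op}\,\|V'\|\,\|U'\|=O(\theta).$$
This proves (2). If no $u_a$ is divided, then $q\le\ell$, and for $q=\ell$ these terms add up to the permanent. This proves (1).

For (3), expand the ordinary product by the product formula. A contraction between two factors that does not use all the legs of both has norm $O(\theta)$. The other terms pair whole factors. Induction on $\ell$ converts the remaining shorter Wick products into ordinary products. ∎

### A.2 Predicting a random restriction from limited information

Let $G_1,\dots,G_j$, with $j\le K$, be independent standard Gaussian matrices with $m$ rows and at most $d$ columns each. For $T\in(\mathbb R^m)^{\otimes j}$ put
$$Y(T)=d^{-j/2}(G_1\otimes\dots\otimes G_j)^\top T,\qquad\text{so that}\quad\mathbb E\|Y(T)\|^2\le\|T\|^2 .$$
Let $\omega$ be independent of $G=(G_1,\dots,G_j)$, and write $\mathbb E_0$ for expectation under this product law. The weight $w$ in the next lemma will be the likelihood of the data $\omega$.

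**Lemma A.3.** *Let $p\ge2$ and $\beta=\sqrt{p/d^{k+1}}$. Suppose $0\le w(G,\omega)\le e^p$ and $\mathbb E_\omega w(G,\omega)\le1$ for every $G$. Then every tensor-valued function $Z(\omega)$ satisfies*
$$\big|\mathbb E_0[w\,\langle Y(T),Z\rangle]\big|\le\big(C\beta\|T\|+p^C\|T\|_{\le k}\big)\,\big(\mathbb E_0[w\|Z\|^2]\big)^{1/2}.$$

**Proof.** If $j\le k$ or $\beta>1$, this is Cauchy–Schwarz. Otherwise we use induction on $j$. Normalize so that $\|T\|=1$ and $\mathbb E_0[w\|Z\|^2]=1$.

*Step 1: remove small factors.* List the nonempty sets of at most $k$ legs as $b_1,\dots,b_N$, in order of nondecreasing size. Put $\eta_N=p^{-j/2}$ and $\eta_{i-1}=\eta_i^3/2$, so that all $\eta_i\ge p^{-C}$. Start with $T^{(0)}=T$. In the singular value decomposition of $T^{(i-1)}$ across $b_i$, let
$$S^{(i)}=\sum_\alpha U_\alpha\otimes T_\alpha,\qquad\|U_\alpha\|=1,$$
be the terms with singular value $\|T_\alpha\|>\eta_i$. There are at most $\eta_i^{-2}$ of them. Set $T^{(i)}=T^{(i-1)}-S^{(i)}$. Both $T^{(i)}$ and $S^{(i)}$ have norm at most one.

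Since $T_\alpha$ is the contraction of $T^{(i-1)}$ with $U_\alpha$, we have $\|T_\alpha\|_{\le k}\le\|T^{(i-1)}\|_{\le k}$. By (A.1), $\|T^{(i)}\|_{\le k}\le(1+\eta_i^{-2})\|T^{(i-1)}\|_{\le k}$. Hence at every stage
$$\sum_\alpha\|T_\alpha\|_{\le k}\le p^C\|T\|_{\le k}.\tag{A.4}$$

We claim that $\|T^{(i)}\|_{b_l}\le\eta_i$ for all $l\le i$. For $l=i$ this holds by construction. For $l<i$, we show that $\|U_\alpha\otimes T_\alpha\|_{b_l}\le\eta_{i-1}$, using (A.1) and the claim at stage $i-1$.

- If $b'=b_l\setminus b_i$ is nonempty, it is one of $b_1,\dots,b_{i-1}$. Then $\|T_\alpha\|_{b'}\le\|T^{(i-1)}\|_{b'}\le\eta_{i-1}$.
- If $b_l\subset b_i$, note that $\|T_\alpha\|U_\alpha$ is the contraction of $T^{(i-1)}$ with a unit tensor on the other legs. So $\|T_\alpha\|\,\|U_\alpha\|_{b_l}\le\eta_{i-1}$.

Thus $\|T^{(i)}\|_{b_l}\le(1+\eta_i^{-2})\eta_{i-1}\le\eta_i$, which proves the claim. We bound the terms of $T=T^{(N)}+\sum_iS^{(i)}$ separately.

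*Step 2: the remainder.* Fix $\omega$, and let $\bar Z=Z/\|Z\|$ and $X=\langle Y(T^{(N)}),\bar Z\rangle$. This is a multilinear form in $G_1,\dots,G_j$. Its coefficient tensor is $d^{-j/2}$ times the leg-by-leg Kronecker product of $T^{(N)}$ and $\bar Z$. Apply (A.2).

A partition with a block $b$ of size at most $k$ contributes at most
$$d^{-j/2}p^{j/2}\|T^{(N)}\|_b\le d^{-j/2}\le\beta .$$
Any other partition has at most $j/(k+1)$ blocks. It contributes at most
$$d^{-j/2}p^{j/(2k+2)}=\beta^{j/(k+1)}\le\beta .$$
Since $\mathbb E_0w\le1$, we obtain
$$(\mathbb E_0wX^2)^{1/2}\le(\mathbb E_0w|X|^p)^{1/p}\le e\,(\mathbb E_0|X|^p)^{1/p}\le C\beta .$$
Cauchy–Schwarz bounds the contribution of $T^{(N)}$ by $C\beta$.

*Step 3: the removed terms.* Condition on the matrices attached to $b_i$. Both hypotheses on $w$ remain true. For each column multi-index $a$ of these matrices, put $T^a=\sum_\alpha Y(U_\alpha)_aT_\alpha$, and let $Z_a$ be the corresponding slice of $Z$. Then
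$$\langle Y(S^{(i)}),Z\rangle=\sum_a\langle Y(T^a),Z_a\rangle .$$
Apply the induction hypothesis to each term, and then Cauchy–Schwarz over $a$ and the conditioned matrices. The contribution of $S^{(i)}$ is at most
$$C\beta\Big(\mathbb E\sum_a\|T^a\|^2\Big)^{1/2}+p^C\Big(\mathbb E\sum_a\|T^a\|_{\le k}^2\Big)^{1/2}.$$
The first root is at most $\|S^{(i)}\|\le1$. By Minkowski's inequality, the second is at most $\sum_\alpha\|T_\alpha\|_{\le k}$. Now use (A.4). ∎

### A.3 Proof of Theorem 3.2

Put $\mathcal E=\sqrt{n/d^{k+1}}+n^{-1/2}$, so that $\mathcal E\ge d^{-1/2}$. Define the polynomial
$$\tilde f(z)=\sum_{j\le K}(|z|/\sqrt m)^jf_j(z).$$
Independence of radius and direction, together with hypercontractivity, gives
$$\|\tilde f-f_{\le K}\|_4\le Cm^{-1/2}.\tag{A.5}$$
Let $B=d^{C_0}$ with $C_0$ large. Let $g$ be the projection of $\tilde f$ onto $\mathcal B_K(B)$, and set $\varphi=\tilde f-g$. For every atom $a$ with factors of degree at most $k$, the optimality of the projection gives
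$$B|\langle\varphi,a\rangle|\le\langle\varphi,g\rangle\le\|\tilde f\|^2/4 .$$
Writing $\varphi=\sum_{j\le K}\langle T_j,H_j\rangle$ with $T_j$ symmetric, we conclude that
$$\langle\tilde f,\varphi\rangle\ge\|\varphi\|^2,\qquad\|T_j\|\le C,\qquad\|T_j\|_{\le k}\le C/B.\tag{A.6}$$

In this subsection, $x$ and $x'$ are independent uniform unit vectors in $\mathbb R^d$. For any square-integrable target $F$ on $\mathbb R^m$, the addition formula and Laplace's integral for Gegenbauer polynomials give
$$\mathbb E_Q[F(Qx)F(Qx')]=\sum_j\|F_j\|^2P_{j,m}(x\cdot x'),\qquad P_{j,m}(t)=\mathbb E\big(t+i\vartheta\sqrt{1-t^2}\big)^j.\tag{A.7}$$
Here $\vartheta$ is one coordinate of a uniform unit vector in $\mathbb R^{m-1}$. Let $\tau_J$ be the $L^2$ norm of $\sup_{j>J}|P_{j,m}(x\cdot x')|$, with $\tau_\infty=0$, and let $p=(2+\sigma^{-2})n$. We prove that for every $K\le J\le\infty$,
$$\mathbb E\|\hat f-f_Q\|^2\ge\|f_{\le K}-g\|^2+\|f_{>J}\|^2-C\mathcal E-2e^p\tau_J^{1/2}.\tag{A.8}$$
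The case $J=\infty$, with Lemma A.1 at $\delta=d^{-1/2}$, gives the theorem.

Averaging $\hat f$ over the radius and projecting it onto the unit ball can only reduce its risk. We therefore assume that $\hat f$ is a function on the sphere with norm at most one.

*Step 1: the normalization is negligible.* Apply (A.7) to $F=f^2$ and average over $x,x'$. Odd $j$ contribute zero. For $j\ge2$ we have $|P_{j,m}(t)|\le t^2+1/(m-1)$. Hence $\operatorname{Var}_Q\|f\circ Q\|^2\le C/d$, and
$$\mathbb E\|f_Q-f\circ Q\|^2=\mathbb E(\|f\circ Q\|-1)_+^2\le C/d .$$
It suffices to bound $\mathbb E\|\hat f-f\circ Q\|^2$ from below. The labels are still generated by $f_Q$.

*Step 2: the likelihood is bounded.* Realize $Q$ through the polar decomposition $G=QS$ of an $m\times d$ standard Gaussian matrix. The factors $Q$ and $S$ are independent. Let $v=(f_Q(x_\mu))_{\mu\le n}$. By Chebyshev's inequality, the event $\Omega=\{|v|^2\le2n\}$ fails with probability at most $M^4/n$.

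Let $\omega$ consist of the inputs, the labels and the estimator's random seed. Under the reference law $\mathbb E_0$, draw the labels independently from $\mathcal N(0,2\sigma^2)$. Let $w$ be $\mathbf 1_\Omega$ times the likelihood ratio of the true law. Since $|y-v|^2\ge|y|^2/2-|v|^2$, we have
$$w\le2^{n/2}e^{n/\sigma^2}\le e^p .$$
Thus $w$ satisfies the hypotheses of Lemma A.3.

*Step 3: a test function.* The vectors $z=Gx$ and $z'=|Gx|\,Qx$ are both standard Gaussian in $\mathbb R^m$, and $f(z')=f(Qx)$. Let $\Phi=\varphi+f_{>J}$. Polynomials of degree at most $K$ are orthogonal to $f_j$ for $j>K$. The inequality $a^2\ge2ab-b^2$, with (A.5) and (A.6), gives
$$\mathbb E\big(f(Qx)-\hat f(x)\big)^2\ge\|f_{\le K}-g\|^2+\|f_{>J}\|^2-C\mathcal E-2\,\mathbb E[\hat f(x)\Phi(z')].$$
The complement of $\Omega$ contributes at most $Cn^{-1/2}$ to the last expectation. It remains to bound $\mathbb E_0[w\hat f(x)\Phi(z')]$.

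For fixed $\hat f$, (A.7) gives $\mathbb E_Q\langle\hat f,f_{>J}\circ Q\rangle^2\le\tau_J$. So $f_{>J}$ contributes at most $e^p\tau_J^{1/2}$.

*Step 4: the estimator does not correlate with $\varphi$.* Since $\|\hat f\|\le1$ and $\mathbb E_\omega w\le1$, we may change $\varphi(z')$ by any function of $(G,x)$ with $L^2$ norm $O(d^{-1/2})$. We make two such changes.

First, replace $z'$ by $z$. The two vectors have equal length, and the angle between them is $\alpha\le C\|S/\sqrt m-I\|_{\rm op}$. On the circle through them, $\varphi$ is a trigonometric polynomial of degree at most $K$. Given $S$ and $x$, the invariance of $Q$ makes the position on this circle uniform. Parseval's identity and the standard bound on Gaussian singular values give
$$\mathbb E(\varphi(z)-\varphi(z'))^2\le K^2\,\mathbb E[\alpha^2\varphi(z)^2]\le Cd/m\le C/d .$$

Second, $\langle T_j,H_j(Gx)\rangle$ lies in the $j$-th chaos of $G$. Its coefficient tensor is the leg-by-leg Kronecker product of $T_j$ and $x^{\otimes j}$. Delete the entries of $x^{\otimes j}$ that have a repeated index. This costs at most $C\,\mathbb E\sum_ax_a^4\le C/d$ in squared norm.

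After integrating against $\hat f$, we are left with
$$\frac1{\sqrt{j!}}\sum_{a_1,\dots,a_j\text{ distinct}}c_a\,\langle T_j,g_{a_1}\otimes\dots\otimes g_{a_j}\rangle,\qquad c_a=\mathbb E_x[\hat f(x)\,x_{a_1}\cdots x_{a_j}],$$
where the $g_a$ are the columns of $G$. Multilinear monomials are orthogonal on the sphere, with squared norm at most $d^{-j}$. Bessel's inequality gives $\sum_ac_a^2\le j!\,d^{-j}$.

Color the columns independently and uniformly with $j$ colors. The displayed sum is $j^j$ times the average of its restriction to tuples in which each $a_i$ has color $i$. For a fixed coloring, let $G_i$ consist of the columns of color $i$. The restricted sum is then $\langle Y(T_j),Z\rangle$ for some $Z(\omega)$ with $\|Z\|\le1$. By Lemma A.3 and (A.6), its weighted expectation is at most
$$C\sqrt{p/d^{k+1}}+Cp^C/B\le C\mathcal E$$
when $C_0$ is large. The term $j=0$ is at most $C/B$. This proves (A.8). ∎

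### A.4 Proof of Theorem 3.1

*Upper bound.* Fix $r$ and $\epsilon$. By Hölder's inequality and hypercontractivity, $\Psi(h_1,\dots,h_r)\in L^2$ is a Lipschitz function of the $h_i$ and of the coefficients of $\Psi$, uniformly in $d$. Hence $\mathcal C_k(r)$ has an $\epsilon$-net of size $\exp(C_{r,\epsilon}d^k)$.

For each $g$ in the net, $(y-g(x))^2$ has mean $\|f-g\|^2+\sigma^2$ and variance at most $C_r$. If $n/d^k\to\infty$, median-of-means estimates all these means to accuracy $\epsilon$, with probability tending to one uniformly in $f$. Select the element with the smallest estimate. On the failure event its loss is at most $C_r$. Now let $d\to\infty$, then $\epsilon\to0$, then $r\to\infty$.

*Lower bound.* Extra samples can be ignored, so we may assume $d^k\ll n\ll d^{k+1}$. Then $\mathcal E\to0$. Choose $m_i\to\infty$ and $f^i\in\mathcal F_{m_i}$ with
$$\operatorname{dist}(f^i,\mathcal C_k(i))^2\ge R_k-1/i .$$
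Pass to a subsequence along which $\|f^i_j\|^2$ converges for every $j$. The limits sum to at most one. Given $\epsilon$, choose $K\ge k$ so that the limits with $j>K$ sum to less than $\epsilon$.

Fix $d$ and a finite $J\ge K$. By heredity, $\mathcal R(n,d)$ is at least the right side of (A.8) for every $f^i$ with $m_i\ge d^2$. Let $g^i$ be the corresponding projection. For large $i$,
$$\|f^i_{\le K}-g^i\|^2+\|f^i_{>J}\|^2\ge\|f^i-g^i\|^2-\epsilon .$$
The radius $B$ does not depend on $i$. Lemma A.1 therefore gives $\operatorname{dist}(g^i,\mathcal C_k(i))\to0$, and so $\liminf_i\|f^i-g^i\|^2\ge R_k$.

Since $\vartheta\to0$ as $m\to\infty$, (A.7) gives $\limsup_i\tau_J\le(\mathbb E|x\cdot x'|^{2J})^{1/2}$. This tends to zero as $J\to\infty$ with $d$ fixed. We conclude that
$$\mathcal R(n,d)\ge R_k-\epsilon-C\mathcal E ,$$
where $C$ depends on $K$ but not on $d$. Let $d\to\infty$ and then $\epsilon\to0$. ∎

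### A.5 Proof of Theorem 4.1

We may assume $K\ge2$. Put $\delta_1=\epsilon/16$ and $\eta_2=c_0\epsilon^2/B(\delta_1)$. For $\ell=2,\dots,K$ define
$$p_\ell=\eta_\ell^{-5},\qquad t_\ell=c_1\eta_\ell\,p_\ell^{\ell/2},\qquad\delta_\ell=p_\ell^{-2K-2},\qquad\theta_\ell=\frac{\delta_\ell}{B(\delta_\ell)},\qquad\eta_{\ell+1}=\delta_\ell^2\theta_\ell .$$
Set $\gamma=p_K^{-C_2}$ with $C_2$ large. The constant $c_1$ is fixed in Step 2 below. The constant $c_0$ is chosen last, small enough that powers of $\eta_\ell$ absorb all other constants.

Write $\rho=f-\hat f$. We will see that every successful update decreases $\|\rho\|$, so $\|\rho\|\le2$ throughout. Let $\partial_u$ denote the adjoint of Wick multiplication by $u$. On each chaos it is a constant times contraction with the tensor of $u$. Hence, for orthonormal $e_i\in\mathcal H_s$ and any polynomial $v$ of degree at most $K$,
$$\sum_i\|\partial_{e_i}v\|^2\le C\|v\|^2.\tag{A.9}$$

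**The cleaning step.** For a known polynomial $v$, we can maximize $\langle v,a\rangle$ over the atoms that define $\mathcal B_K$, up to an additive error $C\tau$. Indeed, project each factor onto the eigenvectors of the quadratic form $u\mapsto\|\partial_uv\|^2$ with eigenvalue above $\tau^2$. This changes $\langle v,a\rangle$ by at most $C\tau$. By (A.9) these eigenspaces have dimension at most $C\|v\|^2/\tau^2$, so we can search a net of them.

Fix $\delta=\delta_\ell$. With this oracle, $\mathrm{poly}(B(\delta)/\delta)$ Frank–Wolfe steps find $g\in\mathcal B_K(B(\delta))$ such that
$$\langle\hat f-g,g'-g\rangle\le\delta^2\qquad\text{for all }g'\in\mathcal B_K(B(\delta)).$$
Suppose $D=\|\hat f-g\|>3\delta$, and let $v=(\hat f-g)/D$. By (4.1),
$$\langle\hat f-f,v\rangle\ge D-\delta^2/D-\delta\ge\delta .$$
Replacing $\hat f$ by $\hat f-\delta v$ thus lowers $\|\rho\|^2$ by at least $\delta^2$. We repeat until no scale triggers a replacement, which takes at most $4\delta_K^{-2}$ steps. At that point
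$$\operatorname{dist}\big(\rho,\mathcal B_K(2B(\delta_\ell))\big)\le4\delta_\ell\qquad(\ell=1,\dots,K).\tag{A.10}$$

**Lemma A.4.** *Assume (A.10) and $\epsilon\le\|\rho\|\le2$. For $C$ large enough, suppose that $\|e\|_4\le e^{-Cp_K}$ and the batch has $e^{Cp_K}d^k\log d$ samples. With probability at least $1-e^{-p_K}$, some atom $a$ with collected factors satisfies $|\langle\rho,a\rangle|\ge\gamma$.*

**Proof.** Suppose first that the projection of $\rho$ onto degrees at most $k$ has norm at least $\epsilon/2$. From $n$ samples, its empirical Hermite coefficients have mean squared error at most $Cd^k/n+\|e\|^2$. So either the constant atom or one collected coefficient has correlation at least $c\epsilon$.

Otherwise, the part of $\rho$ in degrees above $k$ has norm at least $\epsilon/2$. Pair this part with the approximation (A.10) for $\ell=1$. We find an atom of degree above $k$, with factors of degree at most $k$, whose correlation with $\rho$ is at least $\epsilon^2/(16B(\delta_1))$. It has at least two factors, so $\|\rho\|_{(2)}\ge\eta_2$.

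Let $\ell\ge2$ be the largest index with $\|\rho\|_{(\ell)}\ge\eta_\ell$. Then $\|\rho\|_{(q)}\le\eta_{\ell+1}$ for all $q>\ell$. Drop the subscript $\ell$ from $\eta,p,t,\delta,\theta$, and put $\Delta=\sqrt\delta=p^{-K-1}$.

*Step 1: the relevant features are regular and have degree at most $k$.* For each $s$, consider the compact set of $w\in\mathcal H_s$ that represent a functional $u\mapsto\langle\rho,u\diamond b\rangle$, where $b$ is an $(\ell-1)$-atom. Each such $w$ has $\|w\|_{(2)}\le\eta_{\ell+1}$.

Choose $N\ge0$ and $w_1,\dots,w_N$ in this set to maximize $\Delta^{-N}\operatorname{vol}(w_1,\dots,w_N)$. Let $W_s$ be their span. By maximality, every $w$ in the set is within $\Delta$ of $W_s$, and each $w_i$ is at distance at least $\Delta$ from the span of the others.

Applying (A.9) to the Gram–Schmidt basis gives $N\le C\Delta^{-2}$. A unit vector of $W_s$ has coefficients at most $1/\Delta$ in the $w_i$. It is therefore $\theta$-regular, because $N\eta_{\ell+1}/\Delta\le\theta$.

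Suppose $s>k$ and $N\ge1$, and take $u=w_1/\|w_1\|$. By (A.10) and Lemma A.2(2),
$$\Delta\le\|w_1\|=\langle\rho,u\diamond b\rangle\le C(\delta+B(\delta)\theta)\le C\Delta^2 ,$$
which is impossible. So $W_s=0$ for $s>k$.

Let $P$ be the projection onto $W=\bigoplus_sW_s$. Replacing one factor at a time shows that, for any features $v_1,\dots,v_\ell$,
$$\big|\langle\rho,\,v_1\diamond\dots\diamond v_\ell-Pv_1\diamond\dots\diamond Pv_\ell\rangle\big|\le\ell\Delta.\tag{A.11}$$

*Step 2: the filtered distribution.* By (A.3), $\|\rho\|_{2p}\le C\|\rho\|_p$. Also $\|\rho\|_p\ge4t$ if $c_1$ is small. The Paley–Zygmund inequality for $|\rho|^p$ gives $\mathbb P(|\rho|\ge2t)\ge2e^{-C_1p}$. Since $t\ge c_1p^{4/5}$, we have $\mathbb P(|e+\sigma\xi|\ge t/2)\le e^{-C_1p}/2$.

A sample is therefore kept with probability at least $e^{-C_1p}$. Under the law $\nu$ of a kept sample, $|\rho|\ge t/2$ with probability at least $1/2$. Thus
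$$\mathbb E_\nu|\rho|\ge t/4,\qquad\|X\|_{L^p(\nu)}\le C\|X\|_p\quad\text{for every }X.\tag{A.12}$$
Define $\Sigma_s$ by $\langle u,\Sigma_sv\rangle=\mathbb E_\nu[u\diamond v]$. Pairing it with a matrix of unit Frobenius norm gives the $\nu$-mean of an element of $\mathcal H_{2s}$ with norm at most $C$. By hypercontractivity, $\|\Sigma_s\|_F\le Cp^s$.

Let $E_s\subset W_s$ be spanned by the eigenvectors of $P\Sigma_sP$ with eigenvalue above one. Let $E'_s$ be its orthogonal complement in $W_s$. Write $E$ and $E'$ for the sums over $s$. Every feature in $W$ has $\|u\|_p\le C\sqrt p$ by (A.3). Every feature in $E'$ has $\mathbb E_\nu u^2\le2+C\theta p^k\le3$ by Lemma A.2(3).

Let $\mathcal D$ be the set of $\ell$-atoms with all factors in $W$ and at least one factor in $E'$. Lemma A.2(3), Hölder's inequality and (A.12) give
$$\mathbb E_\nu|a|\le Cp^{(\ell-1)/2}\qquad(a\in\mathcal D).\tag{A.13}$$

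*Step 3: the space $E$ carries signal.* Let $\lambda=c_3\eta$ with $c_3$ small. Suppose, for a contradiction, that every $\ell$-atom with factors in $E$ has correlation at most $\lambda$ with $\rho$.

Start from $\rho'=\rho$. While some $a\in\mathcal D$ has $\langle\rho',a\rangle>\lambda$, subtract $c\lambda a$ from $\rho'$. Each step lowers $\|\rho'\|^2$ by at least $c\lambda^2$. At termination,
$$\rho=\rho'+\sum_i\kappa_ia_i,\qquad a_i\in\mathcal D,\qquad\sum_i|\kappa_i|\le C/\lambda,\qquad\|\rho'\|\le2 .$$
Test $\rho'$ against any $\ell$-atom. By (A.11) and Lemma A.2(1), projecting the factors onto $W$ changes the result by $O(\Delta+\theta/\lambda)$. Split each projected factor along $E\oplus E'$. A term with a factor in $E'$ contributes at most $\lambda$, by termination. The term with all factors in $E$ contributes at most $\lambda+C\theta/\lambda$, because its permanent with each $a_i$ has a zero row. Hence $\|\rho'\|_{(\ell)}\le C\lambda$.

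For $q>\ell$, Lemma A.2(1) gives $\|\rho'\|_{(q)}\le C\theta/\lambda$. Combining (A.3), (A.12) and (A.13), we get
$$\tfrac14c_1\eta\,p^{\ell/2}\le\mathbb E_\nu|\rho|\le C\big(\lambda+\lambda^{-1}p^{-1/2}\big)p^{\ell/2}=C\big(c_3\eta+\eta^{3/2}/c_3\big)p^{\ell/2}.$$
This is false once $c_3$, and then $\eta$, are small. So there are features $u_1,\dots,u_\ell\in E$ with $|\langle\rho,u_1\diamond\dots\diamond u_\ell\rangle|>\lambda$.

*Step 4: concentration.* By the product formula, the matrix of $(u,v)\mapsto(u\diamond v)(x)$ on $\mathcal H_s$ is $\sum_{i\le s}(-1)^iX_i(x)/i!$. Here $X_i\succeq0$ has quadratic form $\|\nabla^iu(x)\|^2$. These matrices satisfy
$$\|X_i(x)\|_{\rm op}\le C\|H_{s-i}(x)\|^2\le C(d+|x|^2)^k,\qquad\|\mathbb E_\nu X_i\|_{\rm op}\le Ce^{C_1p}.$$
For $n'$ independent copies of a positive semidefinite $D\times D$ matrix $X$, symmetrization and the noncommutative Khintchine inequality give (as in Rudelson, 1999)
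$$\mathbb E\Big\|\frac1{n'}\sum_\mu X_\mu-\mathbb EX\Big\|_{\rm op}\le C\Big(\sqrt{\zeta\,\|\mathbb EX\|_{\rm op}}+\zeta\Big),\qquad\zeta=\frac{\log(2D)}{n'}\,\mathbb E\max_\mu\|X_\mu\|_{\rm op}.$$
Under $\nu$, the expected maximum is at most $C(d+p+\log n')^k$. By Chebyshev's inequality, at least a fraction $e^{-C_1p}/2$ of the batch is kept, except with probability $e^{-p_K}/2$. Markov's inequality then gives
$$\|\hat\Sigma_s-\Sigma_s\|_{\rm op}\le\eta^2\qquad\text{for all }s\le k,$$
with total failure probability at most $e^{-p_K}$.

*Step 5: the collected features suffice.* Let $V_s$ be the span of the collected eigenvectors of $\hat\Sigma_s$. Since $\|\Sigma_s\|_F\le Cp^k$, Weyl's inequality bounds every discarded eigenvalue by $Cp^{-1/2}+\eta^2\le2\eta^2$ in absolute value.

Write each $u_a\in E_s$ as $P\Sigma_sz_a$ with $z_a\in E_s$ and $\|z_a\|\le1$. Let $v_a$ be the projection of $\hat\Sigma_sz_a$ onto $V_s$. Then $\|Pv_a-u_a\|\le3\eta^2$ and $\|v_a\|\le Cp^s$. The degrees of the $u_a$ sum to at most $K$. By (A.11) and homogeneity,
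$$|\langle\rho,v_1\diamond\dots\diamond v_\ell\rangle|\ge\lambda-C\eta^2-C\Delta p^K\ge\lambda/2 .$$
Expand each $v_a$ in the collected eigenvectors. The coefficients of the resulting atoms have total absolute value at most $p^C$. One of these atoms therefore has correlation at least $\gamma$. ∎

**Conclusion of the proof.** Step 4 of the algorithm examines at most $p_K^C$ atoms. By Chebyshev's inequality and a union bound, it estimates all their correlations within $\gamma/4$, except with probability $e^{-p_K}$.

On this event, an accepted atom has true correlation at least $\gamma/2$. The update then lowers $\|\rho\|^2$ by at least $c\gamma^2/2$, so the algorithm stops within $C\gamma^{-2}$ rounds. By Lemma A.4 it does not stop while $\|\rho\|\ge\epsilon$. The total failure probability is at most $C\gamma^{-2}e^{-p_K}\le\epsilon$.

All polynomials are stored as explicit coefficient tensors, which gives the running time. If $B$ is constant, all the scales above are bounded by fixed powers of $B/\epsilon$ or its inverse. This gives the stated value of $A$. ∎

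### A.6 Proof of Corollary 4.2

Theorem 3.1 gives (1) ⇒ (2). For (3) ⇒ (1), take $n=\lceil d^{k+1/2}\rceil$ and project the output onto the unit ball.

Assume (2). For $f\in\mathcal F_d$, form the polynomial $\tilde f$ of Appendix A.3 with $m=d$. By (A.5), $\|f-\tilde f\|_4\le Cd^{-1/2}$. Given $\delta$, there are therefore $r$ and $d_0$ such that, for $d\ge d_0$, every $\tilde f$ is within $\delta$ of $\mathcal C_k(r)$.

By Lemma A.1, $\mathcal C_k(r)\subset\mathcal B_{kr}(C_r)$. Each atom lies in a single chaos, so projection onto degrees at most $K$ maps this set into $\mathcal B_K(C_r)$. The projection does not increase the distance to $\tilde f$. For $d<d_0$, the Hermite expansion shows that $\tilde f\in\mathcal B_K(Cd_0^K)$.

Thus (4.1) holds for all $\tilde f$ with a single function $B$. For large $d$, Theorem 4.1 applies to $\tilde f$ with $e=f-\tilde f$ and accuracy $\epsilon/2$. This gives (3). ∎
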